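\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem*{claim}{Statement}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Identifiability of System Dynamics: An Elementary Proof of a
Corrected Null-Space Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether one recorded trajectory reveals the response of a system to every
input is a basic question in control security. The main theorem of Mao and He
answers it by an inclusion between the null spaces of the sensitivity matrix
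and a mixed Hessian matrix. It concerns $C^1$ systems for which this Hessian
exists and the Fisher Information Matrix has locally constant rank. As printed,
the theorem tests the inclusion at the true parameter only, and we show that
its sufficiency half is then false. Under the same hypotheses, we prove that
the dynamics are locally identifiable if and only if the inclusion holds at
every nearby parameter that fits the data. Both directions are read from one
stationarity equation, obtained by minimizing a penalized function on a ball.
The proof uses no reparameterization, and no rank, inverse function or implicit
function theorem. We then determine exactly when the printed statement is true.
For each fixed input it holds on an open dense set of parameters. Under its
rank hypothesis, it also holds for fully parameterized, controllable and
observable linear time-invariant systems that start at rest.
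\end{abstract}

\section{Introduction}

An attacker who can predict the response of a plant has little need for its
parameter values. Mao and He \cite{MH} therefore introduced \emph{dynamic
identifiability}, which holds when all nearby models that fit the observed data
have the same input--output behavior. Their main theorem \cite[Thm.~3]{MH}
characterizes this property by the inclusion $N(W)\subseteq N(H)$, provided the
Fisher Information Matrix (FIM) has locally constant rank. Here $W$ is the
sensitivity matrix of the data, $H$ is the mixed input--parameter Hessian
matrix, and $N(\cdot)$ is the null space. Their controller design is built on
this theorem.

\subsection{Motivation}

There are two reasons to revisit the theorem. First, the available arguments
depend on a change of parameters. The proof in \cite{MH} passes through a
criterion for single parameters, a Jacobian criterion, a reparameterization
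theorem and an auxiliary system. The closest results elsewhere
\cite{LH,S02,S26} have short proofs, but these leave the main work to the rank
theorem or the inverse function theorem. Second, the printed theorem tests the
inclusion at a single point, and this is not sufficient
(Example~\ref{ex1}). It therefore cannot be proved word for word, and its
correct form has to be found.

\subsection{Contribution}

All results are local and concern $C^1$ systems for which $H$ exists and the
FIM has locally constant rank.

\begin{itemize}
\item We prove that the dynamics are identifiable iff the inclusion holds at
all nearby parameters that fit the data (Theorem~\ref{thm_main}). No hypothesis
is added to those of \cite{MH}. Beyond linear algebra and the basic rules of
calculus, the proof uses only compactness and the vanishing of the gradient at
an interior minimum.

\item We prove the printed theorem in every case in which it is true
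(Theorem~\ref{thm_point}). Its necessity half always holds. If the inclusion
holds at the true parameter, identifiability follows exactly when a second rank
is locally constant on the set of parameters that fit the data.

\item We show that the printed theorem holds on an open dense set of parameters
for each fixed input (Corollary~\ref{cor_generic}). It also holds for the
linear time-invariant (LTI) systems used in \cite{MH}, which are fully
parameterized, controllable, observable and initially at rest
(Theorem~\ref{thm_lti}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec_related} reviews earlier work, and Sec.~\ref{sec_pre} sets up
the problem. The general results are in Sec.~\ref{sec_main}, the LTI case is in
Sec.~\ref{sec_lti}, and the counterexamples are in Sec.~\ref{sec_ex}.
Section~\ref{sec_con} concludes. Appendices A--C contain the entire proof of
the main theorem.

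\section{Related Work}\label{sec_related}

The result belongs to identifiability theory, and the method comes from
optimization.

\subsubsection{System identifiability}
Rothenberg \cite{Roth} showed that, under a constant rank hypothesis, local
parameter identifiability is equivalent to nonsingularity of the FIM.
Identifiable functions of unidentifiable parameters are studied in
\cite{CMF,DL}. The principle behind Theorem~\ref{thm_main} is classical: a
function is locally constant on a level set of a constant rank map iff its
derivative vanishes along that set. We claim no novelty for this principle.

Two earlier proofs are closest to our subject. Legat and Hendrickx
\cite[Lemma~3.1]{LH} give a null-space condition for one coordinate to be
locally identifiable throughout the domain of a constant rank map. They find
the tangent spaces of a level set by the subimmersion theorem, construct a path
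in it by the rank theorem, and integrate. Sontag \cite[Lemma~2.3]{S02} shows
that experiments whose gradients span all response gradients locally determine
the response, provided the dimension of that span is locally constant. His
recent proof \cite[Lemma~5.2]{S26}, the simplest we know, builds a chart with
the inverse function theorem and applies the chain rule. The rank $q$ in
Sec.~\ref{sec_main} is the one used by Sontag. The sufficiency half of
Corollary~\ref{cor_generic} is essentially his lemma together with his
observation that $q$ is locally constant on an open dense set.

\subsubsection{Penalty methods}
McShane \cite{McS} proved the Lagrange multiplier rule by penalizing the
constraints and passing to a limit. Haeser and dos Santos \cite{HS} give a
short account and note, following \cite{AHSS}, that the method works under
constant rank. Barrier functions are also classical \cite{FM}.
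Lemma~\ref{lem_balance} is a version of this argument in which a projection
removes the multipliers. The necessity half of Theorem~\ref{thm_main} is thus
an instance of the multiplier rule. The step that we have not seen elsewhere is
that the same equation also proves sufficiency, so that no chart or path is
needed.

\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{Basic Model}

Following \cite{MH}, consider the discrete-time system
\begin{equation}\label{eq_model}
\mathcal S(\theta):\quad y(t)=f(t,u,\theta)\in\R^m,\qquad t\in\mathbb N .
\end{equation}
Here $u\in\R^{l\times(t+1)}$ collects the inputs up to time $t$, and $\theta$
lies in an open set $\Omega\subseteq\R^n$. The true parameter is $\theta^*$. We
omit the internal variable $x$ of \cite{MH} from the notation, regarding it as
either fixed or expressed through $u$ and $\theta$.

A \emph{response} is a scalar function $h(\theta)=f_i(t,u,\theta)$ with $i$,
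$t$ and $u$ fixed. The symbol $\nabla$ denotes the gradient in $\theta$, and
$\|\cdot\|$ is the Euclidean norm.

\subsection{Scenario and Definitions}

An adversary records the output of $\mathcal S(\theta^*)$ under one input
sequence $u_d$. List the scalar residuals
\[
f_i(t,u_d,\theta)-f_i(t,u_d,\theta^*),\qquad 1\le i\le m,\quad t\in\mathbb N,
\]
as $g_1(\theta),g_2(\theta),\dots$. The parameters that fit the data form the
set
\[
Z=\{\theta\in\Omega : g_j(\theta)=0\text{ for all }j\}.
\]

\begin{defn}[\textbf{Dynamic identifiability}]\label{def_id}
The dynamics of $\mathcal S(\theta^*)$ are locally identifiable if there is a
neighborhood $\D$ of $\theta^*$ such that every response is constant on
$Z\cap\D$.
\end{defn}

This is the condition $\Psi=\Psi_d$ of \cite[Def.~2]{MH}, where $Z\cap\D$ is
written $\Theta_d$.

The sensitivity matrix $W(\theta)$ has the rows $\nabla g_j(\theta)^\top$, and
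the FIM is $F=W^\top W$. The two have the same null space and rank whenever the
series defining $F$ converges. If it diverges, $\rank F$ means $\rank W$. The
Hessian matrix $H(\theta,u)$ has the rows
\[
\frac{\partial}{\partial u_s(\tau)}\nabla f_i(t,u,\theta)^\top
\qquad\text{for all } i,\ t,\ s\text{ and }\tau\le t .
\]

\subsection{Problem Formulation}

We keep the hypotheses of \cite[Thm.~3]{MH}, in which the existence of $H$ is
implicit.

\begin{assumption}\label{a1}
Each $f(t,\cdot,\cdot)$ is $C^1$, and the derivatives that form $H$ exist.
\end{assumption}

\begin{assumption}\label{a2}
There is an $r$ such that $\rank F(\theta)=r$ for all $\theta$ near $\theta^*$.
\end{assumption}

The problem is to relate Definition~\ref{def_id} to the following condition at
a parameter $\theta$:
\begin{equation}\label{eq_incl}
N(W(\theta))\subseteq N(H(\theta,u))\quad\text{for all }u .
\end{equation}

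\begin{claim}[{\textbf{Theorem 3 of \cite{MH}, as printed}}]
Under Assumptions~\ref{a1} and~\ref{a2}, local identifiability of the dynamics
is equivalent to \eqref{eq_incl} at $\theta=\theta^*$.
\end{claim}

We call this equivalence the \emph{one-point test}. Section~\ref{sec_ex} shows
that it can fail.

\section{System Identifiability}\label{sec_main}

This section first derives a stationarity equation on $Z$. The identifiability
conditions are then read from it.

\subsection{On the Parameters That Fit the Data}

Let $P(\theta)$ be the orthogonal projection of $\R^n$ onto $N(W(\theta))$, so
that $P(\theta)\nabla g_j(\theta)=0$ for all $j$. The first lemma contains all
that the main proof needs from the rank hypothesis.

\begin{lemma}\label{lem_proj}
Under Assumptions~\ref{a1} and~\ref{a2}, there is an open ball
$\B_0\subseteq\Omega$ centered at $\theta^*$ on which $P$ is continuous, and
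\begin{equation}\label{eq_chord}
P(\theta)(\theta-\theta^*)\ne0\quad\text{for }\theta\in Z\cap\B_0,\
\theta\ne\theta^* .
\end{equation}
\end{lemma}

The proof is in Appendix A. For an open ball $\B$ with center $a$ and radius
$\rho$, define the barrier
\[
b(\theta)=\frac1{\rho^2-\|\theta-a\|^2},\qquad\theta\in\B .
\]
Its only minimizer is $a$, it tends to $+\infty$ at the boundary of $\B$, and
$\nabla b(\theta)=2b(\theta)^2(\theta-a)$.

\begin{lemma}[\textbf{Stationarity equation}]\label{lem_balance}
In the setting of Lemma~\ref{lem_proj}, let $\B$ have center $a\in Z$ and
closure in $\B_0$. For every $h\in C^1(\B_0)$, the function $h+b$ has a
minimizer $\xi$ over $Z\cap\B$ that satisfies
\begin{equation}\label{eq_balance}
P(\xi)\nabla h(\xi)+2b(\xi)^2\,P(\xi)(\xi-a)=0 .
\end{equation}
\end{lemma}

The proof is in Appendix B.

\subsection{On the Identifiability of System Dynamics}

If either term of \eqref{eq_balance} vanishes, so does the other. These two
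implications give the two directions of the main theorem.

\begin{thm}[\textbf{Identifiability of dynamics}]\label{thm_main}
Under Assumptions~\ref{a1} and~\ref{a2}, the dynamics of $\mathcal S(\theta^*)$
are locally identifiable iff there is a neighborhood $\D$ of $\theta^*$ such
that \eqref{eq_incl} holds at every $\theta\in Z\cap\D$.
\end{thm}

The proof is in Appendix C.

\begin{rem}
If the inverse function theorem is granted, the chart argument of \cite{S26} is
also short and can be adapted to prove Theorem~\ref{thm_main}. Our
simplification is that Lemmas~\ref{lem_proj} and~\ref{lem_balance}, each proved
from first principles in a few lines, replace both that theorem and the chart.
We never invert a nonlinear map, differentiate an inverse, or show that $Z$ is
a manifold or locally connected.
\end{rem}

To return to the one-point test, let
\[
q(\theta)=\dim\Span\{\nabla h(\theta): h\text{ is a response}\}.
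\]

\begin{thm}[\textbf{Exact range of the one-point test}]\label{thm_point}
Under Assumptions~\ref{a1} and~\ref{a2}, the dynamics of $\mathcal S(\theta^*)$
are locally identifiable iff both of the following hold:
\begin{enumerate}
\item the inclusion \eqref{eq_incl} holds at $\theta^*$;
\item $q$ is constant on $Z\cap\D$ for some neighborhood $\D$ of $\theta^*$.
\end{enumerate}
Hence the one-point test fails exactly when 1) holds and 2) does not.
\end{thm}

\begin{cor}\label{cor_generic}
Under Assumption~\ref{a1}, for each fixed $u_d$ there is an open dense set of
$\theta^*\in\Omega$ at which Assumption~\ref{a2} holds and the one-point test
is valid.
\end{cor}

Both are proved in Appendix D. In particular, the certificate
\cite[Eq.~(12)]{MH} remains sufficient under Assumptions~\ref{a1}
and~\ref{a2}: if $W(\theta^*)v=0$ and $H(\theta^*,u)v\neq0$ for some $v$ and
$u$, the dynamics are unidentifiable.

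\subsection{Extension to Other Observation Models}

Suppose that the adversary observes $y$ but wants to predict another signal
$z(t)=\varphi(t,u,\theta)$. Call $z$ locally identifiable if all the functions
$\varphi_i(t,u,\cdot)$ are constant on $Z\cap\D$ for one neighborhood $\D$ of
$\theta^*$. Define $W_z$ and $H_z$ like $W$ and $H$, with $\varphi$ in place of
$f$.

\begin{cor}\label{cor_ext}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\varphi$ also satisfy
Assumption~\ref{a1}. Then $z$ is locally identifiable iff, for all
$\theta\in Z$ near $\theta^*$,
\[
N(W(\theta))\subseteq N(W_z(\theta))\cap N(H_z(\theta,u))
\quad\text{for all }u .
\]
\end{cor}

The proof is in Appendix E. The term $N(W_z)$ is absent from
\cite[Thm.~4]{MH}, but it is needed. For $y(t)=u(t)$ and $z(t)=u(t)+\theta$,
both $W$ and $H_z$ vanish identically, and the data do not determine $z$.

\section{The One-Point Test for LTI Systems}\label{sec_lti}

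The controller design in \cite{MH} applies the one-point test to
\begin{equation}\label{eq_lti}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t),
\end{equation}
where $x(t)\in\R^p$, $x(0)=0$, and $\theta$ consists of all entries of $A$, $B$
and $C$. For minimal systems of this form the test needs no correction.

\begin{thm}[\textbf{Minimal LTI systems}]\label{thm_lti}
Let \eqref{eq_lti} be controllable and observable at $\theta^*$, and let
Assumption~\ref{a2} hold. Then the following are equivalent:
\begin{enumerate}
\item the dynamics are locally identifiable;
\item the inclusion \eqref{eq_incl} holds at $\theta^*$;
\item $\rank F(\theta^*)=p(l+m)$.
\end{enumerate}
\end{thm}

The proof, in Appendix F, is the classical count of realizations modulo
similarity (cf.\ \cite{GW}).

\section{Counterexamples}\label{sec_ex}

\begin{exmp}[\textbf{The one-point test can fail}]\label{ex1}
Let
\[
y(t)=2^{-t}\theta_1+(\theta_1+\theta_2^2)\,u(t),\quad u_d\equiv0,\quad
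\theta^*=(0,0).
\]
The rows of $W$ are $(2^{-t},0)$, so $F=\operatorname{diag}(4/3,0)$ for every
$\theta$. The nonzero rows of $H$ are $(1,2\theta_2)$. Both assumptions hold,
and $H$ has constant rank as well. At $\theta^*$, both null spaces are the
$\theta_2$-axis, so \eqref{eq_incl} holds there.

However, every $\theta=(0,s)$ fits the data. Under $u\equiv1$ its output is
$s^2$, while the true output is $0$. The dynamics are therefore not locally
identifiable. In agreement with Theorem~\ref{thm_main}, \eqref{eq_incl} fails
at $(0,s)$ for every $s\ne0$.
\end{exmp}

\begin{exmp}[\textbf{A structured LTI system}]\label{ex2}
Let $x(t+1)=\theta_1u_1(t)+\theta_2^2u_2(t)$, $y(t)=x(t)$ and $x(0)=0$. Take
$\theta^*=(1,0)$ and $u_d(t)=(2^{-t},0)^\top$. Again
$F=\operatorname{diag}(4/3,0)$ for every $\theta$. The nonzero rows of
$H(\theta^*,u)$ are $(1,0)$, so \eqref{eq_incl} holds at $\theta^*$. Yet each
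$(1,s)$ with $s\ne0$ fits the data and responds differently to $u_2$. This
system is controllable and observable, so the full parameterization in
Theorem~\ref{thm_lti} cannot be replaced by an arbitrary one.
\end{exmp}

The examples locate the gap in \cite[Apps.~D and~E]{MH}. A derivative with
respect to a parameter can vanish at $\theta^*$ while the function still
depends on that parameter.

\section{Conclusion}\label{sec_con}

Under the hypotheses of Mao and He, local dynamic identifiability is equivalent
to their null-space inclusion at all nearby parameters that fit the data. One
stationarity equation proves both directions. The printed one-point version is
false in general, and Theorem~\ref{thm_point} gives its exact range of
validity. We have not treated points where the rank of the FIM changes, or the
low-rank controller results of \cite{MH}.

\section*{Appendix}
\setcounter{subsection}{0}

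\subsection{Proof of Lemma~\ref{lem_proj}}

If $r=0$, then $P=I$ near $\theta^*$ and the claim is clear. Otherwise, let
$V(\theta)$ consist of $r$ rows of $W(\theta)$ that are independent at
$\theta^*$. Near $\theta^*$ they remain independent, so by Assumption~\ref{a2}
they span the row space of $W(\theta)$. Hence
\[
P=I-V^\top(VV^\top)^{-1}V
\]
near $\theta^*$, which is continuous. The chosen residuals are $C^1$ and vanish
on $Z$, so $V(\theta)(\theta-\theta^*)=o(\|\theta-\theta^*\|)$ as
$\theta\to\theta^*$ in $Z$. Therefore
\[
P(\theta)(\theta-\theta^*)=\theta-\theta^*+o(\|\theta-\theta^*\|),
\]
which gives \eqref{eq_chord} on a small ball. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem_balance}}

The function $\psi=h+b$ tends to $+\infty$ at the boundary of $\B$. So does
$\psi+k\sum_{j\le k}g_j^2$, which therefore has a minimizer $\xi_k\in\B$ for
each $k\geq1$. Its gradient vanishes at $\xi_k$. Since $P\nabla g_j=0$, this
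gives
\begin{equation}\label{eq_k1}
P(\xi_k)\nabla\psi(\xi_k)=0 .
\end{equation}
Minimality also gives
\begin{equation}\label{eq_k2}
\psi(\xi_k)+k\sum_{j\le k}g_j(\xi_k)^2\le\psi(\theta)
\quad\text{for all }\theta\in Z\cap\B .
\end{equation}
Taking $\theta=a$ shows that every $\xi_k$ lies in the compact set
$\{\psi\le\psi(a)\}\subset\B$, and that $g_j(\xi_k)^2=O(1/k)$ for each $j$.
Hence a subsequence converges to some $\xi\in Z\cap\B$. In the limit,
\eqref{eq_k2} shows that $\xi$ minimizes $\psi$ over $Z\cap\B$. By continuity
of $P$, \eqref{eq_k1} becomes \eqref{eq_balance}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_main}}

Fix $\theta$ and $v\in N(W(\theta))$. The functions
$u\mapsto v^\top\nabla f_i(t,u,\theta)$ vanish at $u_d$, and their partial
derivatives are the entries of $H(\theta,u)v$. So they all vanish identically
iff $H(\theta,u)v=0$ for all $u$. Thus \eqref{eq_incl} is equivalent to
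\begin{equation}\label{eq_grad}
P(\theta)\nabla h(\theta)=0\quad\text{for every response }h .
\end{equation}
In both directions below we may take $\D$ open and contained in $\B_0$.

\emph{Necessity.} Suppose that every response is constant on $Z\cap\D$. Take a
response $h$, a point $a\in Z\cap\D$, and a ball $\B$ centered at $a$ with
closure in $\D$. The only minimizer of $h+b$ over $Z\cap\B$ is $a$. Hence
$\xi=a$ in Lemma~\ref{lem_balance}, and \eqref{eq_balance} reads
$P(a)\nabla h(a)=0$.

\emph{Sufficiency.} Suppose that \eqref{eq_grad} holds on $Z\cap\D$. Fix a ball
$\B$ centered at $a=\theta^*$ with closure in $\D$. Apply
Lemma~\ref{lem_balance} to $\lambda h$, where $h$ is a response and
$\lambda\in\R$. The first term of \eqref{eq_balance} vanishes, so
$P(\xi)(\xi-\theta^*)=0$, and \eqref{eq_chord} gives $\xi=\theta^*$. Therefore,
for every $\theta\in Z\cap\B$,
\[
\lambda\bigl(h(\theta)-h(\theta^*)\bigr)\ge b(\theta^*)-b(\theta)
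\quad\text{for all }\lambda\in\R .
\]
This forces $h(\theta)=h(\theta^*)$. Since $\B$ does not depend on $h$, the
dynamics are locally identifiable. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm_point} and Corollary~\ref{cor_generic}}

The rows of $W(\theta)$ are gradients of responses, and \eqref{eq_grad} says
that they span all such gradients. Near $\theta^*$, \eqref{eq_incl} is
therefore equivalent to $q(\theta)=r$. By Theorem~\ref{thm_main},
identifiability means that $q=r$ on some $Z\cap\D$. Equivalently,
$q(\theta^*)=r$ and $q$ is constant on some $Z\cap\D$. This proves
Theorem~\ref{thm_point}.

For the corollary, note that the functions $q$ and $\rank W$ do not depend on
the choice of $\theta^*$ and take values in $\{0,\dots,n\}$. In any nonempty
open subset of $\Omega$, choose a point that maximizes their sum. Neither can
be smaller at nearby points, because independent gradients remain independent.
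By maximality, neither can be larger. So the open set on which both are locally
constant is dense. At each of its points, Assumption~\ref{a2} and condition 2)
of Theorem~\ref{thm_point} hold. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor_ext}}

The functions $u\mapsto v^\top\nabla\varphi_i(t,u,\theta)$ all vanish
identically iff $W_z(\theta)v=0$ and $H_z(\theta,u)v=0$ for all $u$. So the
stated inclusion is \eqref{eq_grad} for the family $h=\varphi_i(t,u,\cdot)$.
The necessity and sufficiency arguments of Appendix C use only that each $h$ is
$C^1$, and they apply unchanged. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_lti}}

Controllability and observability persist near $\theta^*$. By
Theorem~\ref{thm_point} and its proof, it suffices to show that $q=p(l+m)$ at
every controllable and observable triple $(A,B,C)$.

Each response is a linear combination of entries of the Markov parameters
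$CA^kB$, and each such entry is the response to an impulse. Hence
$n-q=\dim\mathcal K$, where $\mathcal K$ is the space of directions
$(\dot A,\dot B,\dot C)$ along which all Markov parameters have zero
derivative. Dots denote directional derivatives. Since $n=p^2+p(l+m)$, we must
show that $\dim\mathcal K=p^2$.

The observability matrix $O=\operatorname{col}(C,\dots,CA^{p-1})$ has full
column rank, and the controllability matrix $R=[B,\dots,A^{p-1}B]$ has a right
inverse $R^+$. For $X\in\R^{p\times p}$, differentiating the similarity
transformation by $I+sX$ at $s=0$ gives
\begin{equation}\label{eq_sim}
(\dot A,\dot B,\dot C)=(XA-AX,\ XB,\ -CX)\in\mathcal K .
\end{equation}
Along this direction $\dot R=XR$, so the direction determines $X$.

Conversely, take any direction in $\mathcal K$. The blocks of $OR$ and $OAR$
are Markov parameters, so
\[
\dot OR+O\dot R=0,\qquad \dot OAR+O\dot AR+OA\dot R=0 .
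\]
Put $X=\dot RR^+$. The first equation gives $\dot O=-OX$, and then
$\dot R=XR$. The first blocks of these identities are $\dot C=-CX$ and
$\dot B=XB$. The second equation becomes $O(\dot A-XA+AX)R=0$, so
$\dot A=XA-AX$. Thus \eqref{eq_sim} is a linear bijection from
$\R^{p\times p}$ onto $\mathcal K$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{MH} X.~Mao and J.~He, ``Unidentifiability of system dynamics:
Conditions and controller design,'' arXiv:2308.15493, 2023.

\bibitem{LH} A.~Legat and J.~M. Hendrickx, ``Local network identifiability with
partial excitation and measurement,'' arXiv:2010.04538, 2020.

\bibitem{S02} E.~D. Sontag, ``For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.},
vol.~12, pp.~553--583, 2002.

\bibitem{S26} E.~D. Sontag, ``When can one identify $r$ parameters with $r+1$
experiments in which the first $r$ are predetermined?'' arXiv:2612.47474, 2026.

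\bibitem{Roth} T.~J. Rothenberg, ``Identification in parametric models,''
\emph{Econometrica}, vol.~39, pp.~577--591, 1971.

\bibitem{CMF} E.~A. Catchpole, B.~J.~T. Morgan, and S.~N. Freeman, ``Estimation
in parameter-redundant models,'' \emph{Biometrika}, vol.~85, pp.~462--468,
1998.

\bibitem{DL} J.-M. Dufour and X.~Liang, ``Necessary and sufficient conditions
for nonlinear parametric function identification,'' presented at CFE-ERCIM,
London, 2013.

\bibitem{McS} E.~J. McShane, ``The Lagrange multiplier rule,'' \emph{Amer.
Math. Monthly}, vol.~80, pp.~922--925, 1973.

\bibitem{HS} G.~Haeser and D.~O. dos Santos, ``A simple proof of existence of
Lagrange multipliers,'' arXiv:2402.05335, 2024.

\bibitem{AHSS} R.~Andreani, G.~Haeser, M.~L. Schuverdt, and P.~J.~S. Silva,
``A relaxed constant positive linear dependence constraint qualification and
applications,'' \emph{Math. Program.}, vol.~135, pp.~255--273, 2012.

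\bibitem{FM} A.~V. Fiacco and G.~P. McCormick, \emph{Nonlinear Programming:
Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{GW} K.~Glover and J.~C. Willems, ``Parametrizations of linear
dynamical systems: Canonical forms and identifiability,'' \emph{IEEE Trans.
Autom. Control}, vol.~19, pp.~640--646, 1974.

\end{thebibliography}
\end{document}
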